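# Minimax Thresholds for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise can be added to a partially observed matrix of rank $r$ with bounded entries before no estimator improves on the zero matrix. Keshavan and Montanari located this phase transition for a regularized spectral method. We locate it for the best estimator and the worst matrix, for every choice of singular values, up to a power of $\log r$. If the singular values are equal and the largest entry is comparable to the root mean square entry, the tolerable noise variance exceeds the spectral threshold by a factor $r^{1/3}$, and by no more, up to logarithms. For sign matrices observed without noise, the critical number of entries per row is $r^{2/3}$, again up to logarithms.

## I. Introduction

Consider an $m\times n$ matrix of rank $r$ with bounded entries,
$$M=U\Sigma V^T,\qquad U^TU=mI,\quad V^TV=nI,\quad |M_{ij}|\le M_{\max},\tag{1}$$
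where $\Sigma$ is diagonal with entries $\Sigma_1\ge\dots\ge\Sigma_r>0$. Thus $\|\Sigma\|_F$ is the root mean square entry of $M$. Put $N=M+W$, where the $W_{ij}$ are i.i.d. with mean $0$ and variance $\tau^2=\sqrt{mn}\,\sigma^2$. Each position belongs to a set $E$ independently with probability $p$. We observe $E$ and the matrix $N^E$, which equals $N$ on $E$ and zero elsewhere. We take $m\ge n$ and let $n\to\infty$ with $m/n\to\alpha\in[1,\infty)$, the other parameters being fixed.

This is the model of Keshavan and Montanari [1]. Their formula for the error of the regularized spectral step of OptSpace shows that it improves on the estimate $\widehat M=0$ exactly when
$$\sigma^2/p<\Sigma_1^2 .\tag{2}$$
They also announce that no algorithm can beat this threshold under a suitable random model for $M$.

We determine how far (2) can be improved under the hypotheses (1) alone. Define the minimax relative error
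$$\mathcal R_n=\inf_{\widehat M}\ \sup_M\ \frac{\mathbb E\|\widehat M-M\|_F^2}{\|M\|_F^2}\le 1 .$$
The supremum is over all matrices (1) with the given $\Sigma$ and $M_{\max}$. The estimator may be randomized, and may depend on the parameters and on the law of the noise.

### A. Algorithm and main results

Our estimator has three steps, detailed in Section II. Its running time is exponential in $n$.

1. Round each observation to a random sign.
2. List prediction rules, based mainly on coarse partitions of the rows, of the columns, or of both.
3. Scan the entries, and average the rules with weights given by their past performance.

**Theorem I.1.** *There is a constant $c=c(\alpha)>0$ for which the following hold.*

*(a) Suppose that, for some $k\le r$,*
$$\frac{\sigma^2}{p}\le c\,\max\Big\{\Sigma_k^2,\ \Big(\frac{k\Sigma_k^4}{M_{\max}\log 2r}\Big)^{2/3}\Big\}.$$
*Then, for every law of the noise,*
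$$\limsup_{n\to\infty}\mathcal R_n\le 1-c\,\frac{k\Sigma_k^2}{\|\Sigma\|_F^2}\min\Big\{1,\frac{p\Sigma_k^2}{\sigma^2}\Big\}.$$

*(b) Suppose that the noise is Gaussian, $M_{\max}\ge2\|\Sigma\|_F$, and*
$$\frac{\sigma^2}{p}>20\sqrt\alpha\,\max\Big\{\Sigma_1^2,\ \Big(\frac{\sum_k\Sigma_k^4}{M_{\max}}\Big)^{2/3}\Big\}.$$
*Then $\mathcal R_n\to1$.*

The class (1) is empty if $M_{\max}<\|\Sigma\|_F$, so the restriction on $M_{\max}$ is mild. Since $\sum_k\Sigma_k^4\le(1+\log r)\max_kk\Sigma_k^4$, the theorem fixes the critical noise level within a factor $O(\log^{4/3}2r)$.

For example, take equal singular values with $\|\Sigma\|_F=1$. Condition (2) reads $p/\sigma^2>r$. The true critical value of $p/\sigma^2$ lies between constant multiples of
$$\min\{r,(M_{\max}r)^{2/3}\}\quad\text{and}\quad\min\{r,(M_{\max}r\log 2r)^{2/3}\}.$$
So (2) is optimal up to a constant when $M_{\max}\ge2\sqrt r$, and is off by a power of $r$ when $M_{\max}$ is bounded. This is consistent with the announcement in [1]. It shows that, for this spectrum, a random model for which (2) is optimal must allow entries of order $\sqrt r/\log 2r$.

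The same exponent governs very sparse sampling without noise.

**Theorem I.2.** *Let $\mathcal R_n$ be the minimax relative error over $n\times n$ matrices of rank at most $r$ with entries $\pm1$, when each entry is revealed exactly with probability $p=d/n$. There are absolute constants $c,C>0$ for which the following hold as $n\to\infty$.*

*(a) If $C(r\log 2r)^{2/3}\le d\le r$, then $\;c\,d/r-o(1)\le1-\mathcal R_n\le d/r+o(1)$.*

*(b) If $d<\lfloor(r/2)^{1/3}\rfloor^2$, then $\mathcal R_n\to1$.*

We do not know whether the logarithm is needed for sign matrices or for equal singular values. For general spectra it is.

**Proposition I.3.** *Theorem I.1(a) is false, for every $c>0$, if $\log 2r$ is replaced by a positive function that is $o(\log r)$.*

### B. Related work

Spectral methods are well understood in this regime [2]. Optimal shrinkage of singular values [3] lowers the error of [1] but leaves the threshold unchanged. Bordenave, Coste and Nadakuditi [4] treat deterministic matrices with $p=d/n$. For sign matrices with equal singular values, their threshold is $d$ of order $r$. Minimax bounds for bounded matrices [5], [6] give the error up to a constant factor, and therefore do not decide whether $\mathcal R_n\to1$.

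For a given prior with i.i.d. rows in $U$ and $V$, Miolane [7] expresses the limiting mutual information by a variational formula. Particular priors are known to allow recovery beyond the spectral threshold [8], [9]. The closest result is that of Banks, Moore, Vershynin, Verzelen and Xu [8]. For a Gaussian mixture with $r$ clusters, they show that the critical signal-to-noise ratio has order $\sqrt{r\log r}$, against $r$ for the spectral method. We show that, when $M_{\max}/\|\Sigma\|_F$ is bounded, *every* matrix allows a polynomial improvement on $r$, and that the hardest ones are polynomially harder than clustering. Non-Gaussian noise can make recovery easier [9], which is why Theorem I.1(b) is stated for Gaussian noise.

Several tools are borrowed. The estimator is the mixture forecaster of sequential prediction [10]. Convex geometry was applied to low-rank sign matrices in work on the log-rank conjecture [11], [12]; here we use Pisier's inequality [13]. The lower bounds use a second moment conditioned on empirical distributions, in the spirit of [8], [9]. Proposition I.3 uses Bourgain's example for the sharpness of Pisier's inequality [14], as presented in [15]. To our knowledge, the structure result Lemma II.3 and the hard instances of Section III-B are new.

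## II. Proof of the upper bounds

The argument has three steps: (i) reduce both models to one with binary observations; (ii) show that a bounded matrix of low rank is correlated with a coarse partition of its rows or columns; (iii) show that the cost of searching for this partition is smaller than its benefit. We write $\langle A,B\rangle=\mathrm{Tr}(AB^T)$. All error terms are uniform in $M$.

In the *binary model* we observe on $E$ independent signs $Y_{ij}$, which are independent of $E$ and satisfy
$$\mathbb EY=\kappa\widetilde M,\quad |\widetilde M_{ij}|\le M_{\max},\quad\|\widetilde M-M\|_F=O(1),\quad \frac{p\kappa^2mn}{m+n}\to\gamma>0 .$$
The model of Theorem I.2 has this form with $Y=M$, $\kappa=1$ and $\gamma=d/2$.

For Theorem I.1, let $\chi=\mathbb Ee^{\mathrm iW_{11}/\tau}$. Then $|\chi|\ge\mathbb E\cos(W_{11}/\tau)\ge1/2$. Given $N_{ij}$, draw a sign $Y_{ij}$ with mean $\mathrm{Im}\big(e^{\mathrm iN_{ij}/\tau}/(2\chi)\big)\in[-1,1]$. Then $\mathbb EY_{ij}=\frac12\sin(M_{ij}/\tau)$, and $|\tau\sin(M_{ij}/\tau)-M_{ij}|=O(1/n)$. We obtain the binary model with
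$$\kappa=\frac1{2\tau},\qquad\gamma=\frac{\sqrt\alpha}{4(1+\alpha)}\,\frac p{\sigma^2}.\tag{3}$$

**Proposition II.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Fix $r$, $M_{\max}$ and a finite list of pairs $(k,\lambda)$ with $k\le r$ and $\lambda>0$. In the binary model there is an estimator such that*
$$\frac{\|M\|_F^2-\mathbb E\|\widehat M-M\|_F^2}{mn}\ge c_1k\lambda^2\min\{1,\gamma\lambda^2\}-o(1)$$
*for every $M$ of rank at most $r$ with $|M_{ij}|\le M_{\max}$, and every listed pair that satisfies one of*

*(H1) $\;\Sigma_1^2+\dots+\Sigma_k^2\ge k\lambda^2$ and $\gamma\lambda^2\ge150$;*

*(H2) $\;\Sigma_k\ge\lambda$ and $\gamma^{3/2}k\lambda^4\ge C_1M_{\max}\log 2r$.*

### A. The effect of bounded entries

Let $g$ be a standard Gaussian vector in $\mathbb R^k$. For a matrix $Z$ with $k$ columns, put $w(Z)=\mathbb E\|Zg\|_\infty$. An *$h$-averaging* is the orthogonal projection onto the vectors that are constant on the cells of some partition of the coordinates into at most $e^h$ cells. We use two classical facts, in which $C_P$ and $C_S$ are absolute constants.

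*Pisier's inequality* [13, Ch. 2]. If $f$ is a measurable map from $\mathbb R^k$ to the unit ball of a normed space of dimension at most $r$, then
$$\mathbb E\Big\|\sum_{a=1}^kg_a\,\mathbb E[g_af(g)]\Big\|\le K:=C_P\log 2r .\tag{4}$$

*Sudakov's inequality* [13, Ch. 5]. For each $\eta>0$, the rows of $Z\in\mathbb R^{n\times k}$ can be covered by at most $\exp(C_Sw(Z)^2/\eta^2)$ Euclidean balls of radius $\eta$. The mean of a cell minimizes the sum of squared distances to its points. Hence, for each $h>0$, some $h$-averaging $Q$ satisfies
$$\|(I-Q)Z\|_F^2\le C_S\,n\,w(Z)^2/h .\tag{5}$$

In this subsection $M$ has rank at most $r$, $|M_{ij}|\le M_{\max}$, and $\Sigma_k>0$. Let $U_k,V_k$ consist of the first $k$ columns of $U,V$.

**Lemma II.2.** *For each $\beta>0$ there is a decomposition $V_k=T+Z$ with*
$$\langle T,Z\rangle\ge0,\qquad w(Z)\le\beta KM_{\max},\qquad w(MT)\le\frac{nk}{4\beta}.$$

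*Proof.* Let $\mathcal Z$ be the closure of the set of matrices $M^T\,\mathbb E[\xi(g)g^T]$, where $\xi:\mathbb R^k\to\mathbb R^m$ is measurable and $\|\xi\|_1\le1$ everywhere. This set is compact and convex. For every $T$,
$$\max_{Z\in\mathcal Z}\langle T,Z\rangle=\sup_\xi\mathbb E[\xi(g)^TMTg]=w(MT).$$
The map $M^T\xi$ takes values in the row space of $M$, and $\|M^T\xi\|_\infty\le M_{\max}$. Applying (4) in that space gives $w\le KM_{\max}$ on $\mathcal Z$.

Let $Z$ be the point of $\beta\mathcal Z$ nearest to $V_k$ in Frobenius norm, and let $T=V_k-Z$. Then $Z$ maximizes $\langle T,\cdot\rangle$ over $\beta\mathcal Z$, so $\langle T,Z\rangle=\beta w(MT)\ge0$. Finally, $4\langle T,Z\rangle\le\|T+Z\|_F^2=nk$. ∎

**Lemma II.3.** *Let $c_0=6^{-8}$. There is an absolute constant $C_2$ such that, if $h_1,h_2>0$ and*
$$h_1h_2\ge C_2\,(M_{\max}\log 2r)^2/\Sigma_k^2,$$
*then at least one of the following holds.*

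*(i) There is an orthogonal projection $P$ of rank at most $k$, with range inside that of an $h_1$-averaging, such that $\|MP\|_F^2\ge c_0k\Sigma_k^2\,mn$.*

*(ii) Statement (i) holds for $M^T$.*

*(iii) There are $h_2$-averagings $Q',Q$ such that $\|Q'MQ\|_F^2\ge k\Sigma_k^2\,mn/32$.*

*Proof.* Assume that (i) and (ii) fail. Put $\epsilon=6^{-4}$, $\lambda=\Sigma_k$ and $\bar M=M/\sqrt{mn}$. Apply Lemma II.2 with $\beta^2=\epsilon^2kh_1/(C_SK^2M_{\max}^2)$. By (5), applied to $Z$ and to $MT$, there are an $h_1$-averaging $Q_1$ on $\mathbb R^n$ and an $h_2$-averaging $Q'$ on $\mathbb R^m$ with
$$\|(I-Q_1)Z\|_F^2\le\epsilon^2nk,\qquad\|(I-Q')\bar MT\|_F^2\le\frac{C_S^2K^2M_{\max}^2\,nk}{16\epsilon^2h_1h_2}\le2\epsilon\lambda^2nk .\tag{6}$$
The last inequality holds with $C_2=C_S^2C_P^2/(32\epsilon^3)$.

We first show that $Z$ is small. Since $\langle T,Z\rangle\ge0$, we have $\langle V_k,Z\rangle\ge\|Z\|_F^2$, and in particular $\|Z\|_F^2\le nk$. If $\|Z\|_F^2\ge2\epsilon nk$, then
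$$\langle Q_1V_k,Z\rangle=\langle V_k,Z\rangle-\langle V_k,(I-Q_1)Z\rangle\ge\epsilon nk,$$
so $\|Q_1V_k\|_F^2\ge\epsilon^2nk$. Let $P$ project onto the column space of $Q_1V_k$. Then $PV_k=Q_1V_k$, and
$$\|MP\|_F^2\ge m\lambda^2\|PV_k\|_F^2\ge c_0k\lambda^2mn .$$
This is (i), which we excluded. Hence $\|Z\|_F^2<2\epsilon nk$.

Next we show that $Q'$ nearly fixes most of the leading left singular space. Let $\Pi',\Pi$ project onto the column spaces of $U_k,V_k$. For every $v$,
$$\|\Pi'\bar Mv\|\ge\lambda\|\Pi v\|,\qquad\|(I-\Pi')\bar Mv\|\le\lambda\|(I-\Pi)v\| .\tag{7}$$
Each of the matrices $Z$ and $\lambda^{-1}(I-Q')\bar MT$ has at most $162\epsilon k=k/8$ singular values above $\sqrt n/9$. So both have operator norm at most $\sqrt n/9$ on a common subspace of $\mathbb R^k$ of dimension at least $3k/4$. For a unit vector $x$ in this subspace, put $u=\Pi'\bar MTx$. By (7),
$$\|u\|\ge\tfrac89\lambda\sqrt n,\qquad\|\bar MTx-u\|\le\lambda\|Zx\|\le\tfrac19\lambda\sqrt n .$$
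Therefore $\|(I-Q')u\|\le\frac29\lambda\sqrt n\le\|u\|/4$.

The map $x\mapsto u$ is linear and injective. Its image is a subspace $\mathcal U\subseteq\mathrm{range}(\Pi')$, of dimension at least $3k/4$, on which $I-Q'$ has norm at most $1/4$. The same argument for $M^T$ gives an $h_2$-averaging $Q$ and a subspace $\mathcal V\subseteq\mathrm{range}(\Pi)$, of dimension at least $3k/4$, on which $I-Q$ has norm at most $1/4$.

The vectors $v\in\mathcal V$ with $\Pi'\bar MQv\in\mathcal U$ form a subspace of dimension at least $k/2$. A unit vector $v$ in it has $\|\Pi Qv\|\ge3/4$ and $\|(I-\Pi)Qv\|\le1/4$. By (7),
$$\|Q'\bar MQv\|\ge\tfrac34\|\Pi'\bar MQv\|-\|(I-\Pi')\bar MQv\|\ge\tfrac9{16}\lambda-\tfrac14\lambda\ge\tfrac14\lambda .$$
Summing squares over an orthonormal basis of this subspace gives (iii). ∎

### B. The effect of noise and missing entries

Choose uniformly random subsets $J'\subseteq[m]$ and $J\subseteq[n]$, independently of the data. Order the rows with $J'$ first, the columns with $J$ first, and the positions $e=(i,j)$ lexicographically. A *forecast* is a rule producing a matrix $F$ in which $F_e$ depends only on $J'$, $J$ and the data at positions before $e$. Its *score* is
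$$S(F)=\frac1{mn}\,\mathbb E\Big[\langle\widetilde M,F\rangle-\tfrac12\|F\|_F^2\Big].$$

**Lemma II.4.** *Take finitely many forecasts, with positive weights $\omega_F$ summing to one. There is an estimator such that, for every $M$ and each of these forecasts,*
$$\|\widetilde M\|_F^2-\mathbb E\|\widehat M-\widetilde M\|_F^2\ge mn\,S(F)-\frac{\log(1/\omega_F)}{p\kappa^2}.$$

*Proof.* For every position $e$, observed or not, put
$$\omega_F(e)=\omega_F\prod_{e'\in E,\ e'<e}\big(1+Y_{e'}\tanh(\kappa F_{e'})\big),\qquad\widehat Y_e=\frac{\sum_F\omega_F(e)\tanh(\kappa F_e)}{\sum_F\omega_F(e)} .$$
Let $\widehat M=\widehat Y/(2\kappa)$. At each observed position the total weight is multiplied by $1+Y_e\widehat Y_e$. The final total is at least the final weight of $F$, so
$$\sum_{e\in E}\log(1+Y_e\widehat Y_e)\ge\log\omega_F+\sum_{e\in E}\log\big(1+Y_e\tanh(\kappa F_e)\big).$$
We have $\log(1+z)\le z-z^2/4$ for $|z|<1$. For $y=\pm1$ we also have $1+y\tanh z=e^{yz}/\cosh z\ge e^{yz-z^2/2}$. Both $\widehat Y_e$ and $F_e$ are independent of $(\mathbf 1_{e\in E},Y_e)$. Taking expectations therefore gives
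$$p\kappa^2\,\mathbb E\big[2\langle\widetilde M,\widehat M\rangle-\|\widehat M\|_F^2\big]\ge\log\omega_F+p\kappa^2mn\,S(F),$$
which is the claim. ∎

Let $D$ be the diagonal indicator matrix of $J$. For an orthogonal projection $P$ on $\mathbb R^n$, define
$$F(P,\theta)=\frac\theta{p\kappa}\,Y^EDP(I-D).$$
This is a forecast, because it predicts the columns outside $J$ from entries of the same row in columns inside $J$. There is a transposed version using $J'$, to which the next lemma also applies.

**Lemma II.5.** *If $P$ has rank at most $k$ and $0\le\theta\le1$, then*
$$S(F(P,\theta))\ge\frac\theta8\Big(\frac{\|MP\|_F^2}{mn}-\frac{\theta k}\gamma\Big)-o(1).$$

*Proof.* The matrix $Y^E/(p\kappa)$ has mean $\widetilde M$, and independent entries of variance at most $1/(p\kappa^2)$. Moreover,
$$\mathbb E[DP(I-D)]=\tfrac14(P-\mathrm{diag}\,P),\quad\mathbb E[DPD]=\tfrac14(P+\mathrm{diag}\,P),\quad\mathbb E\|DP(I-D)\|_F^2\le\tfrac k4 .$$
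Put $\Delta=\sum_{ij}\widetilde M_{ij}^2P_{jj}\le mkM_{\max}^2$. Using $\|\widetilde MDP(I-D)\|_F\le\|\widetilde MDP\|_F$, we get
$$\mathbb E\langle\widetilde M,F\rangle=\frac\theta4\big(\|\widetilde MP\|_F^2-\Delta\big),\qquad\mathbb E\|F\|_F^2\le\frac{\theta^2}4\Big(\|\widetilde MP\|_F^2+\Delta+\frac{mk}{p\kappa^2}\Big).$$
The claim follows from $\theta^2\le\theta$, $\|\widetilde M-M\|_F=O(1)$ and the definition of $\gamma$. ∎

*Proof of Proposition II.1.* We construct a bounded number of families of forecasts, none depending on $M$. We give the families equal weight, spread uniformly within each. Say that a family has *rate* $h$ if its size is at most $e^{(m+n)h+o(n)}$.

By Lemma II.4, it suffices to find a forecast $F$, in a family of some rate $h$, with
$$S(F)-h/\gamma\ge c_1k\lambda^2\min\{1,s\}-o(1),\qquad s:=\gamma\lambda^2 .$$
Indeed, we then have $\mathbb E\|\widehat M-\widetilde M\|_F^2=O(n^2)$, so replacing $\widetilde M$ by $M$ changes the left side in that lemma by $O(n)$.

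*Assume (H1).* By the usual volume bound, the $n\times k$ matrices with orthonormal columns have a $\frac14$-net in operator norm of size at most $9^{nk}$. The associated projections form a $\frac12$-net of the projections of rank $k$. The forecasts $F(P,1)$, with $P$ in this net, form a family of rate $k\log9$. Choose $P$ within $\frac12$ of the projection $\Pi$ onto $k$ leading right singular vectors. Then
$$\|MP\|_F\ge\|M\Pi P\|_F\ge\tfrac12\|M\Pi\|_F .$$
Lemma II.5 and $s\ge150$ give
$$S(F)-\frac{k\log9}\gamma\ge k\lambda^2\Big(\frac1{32}-\frac{1/8+\log9}s\Big)-o(1)\ge\frac{k\lambda^2}{64}-o(1).$$

*Assume (H2).* If $s\ge150$, then (H1) holds. Otherwise set
$$\theta=\frac{c_0s}2\le1,\qquad h_1=\frac{c_0^2s^2k}{64},\qquad h_2=\frac{sk}{128}.$$
With $C_1^2=2^{13}C_2/c_0^2$, hypothesis (H2) implies that of Lemma II.3. We provide one family for each of its alternatives.

There are at most $e^{nh_1}$ partitions of $[n]$ into at most $e^{h_1}$ cells. For each partition, the projections allowed in (i) form a bounded set in a space of bounded dimension. They therefore have a $1/n$-net in Frobenius norm of size $n^{O(1)}$. The corresponding forecasts $F(P,\theta)$ form a family of rate $h_1$. If (i) holds, Lemma II.5 shows that one of them has
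$$S(F)-\frac{h_1}\gamma\ge\frac{c_0^2sk\lambda^2}{32}-\frac{c_0^2sk\lambda^2}{64}-o(1).$$
The transposed family handles (ii).

For (iii), take all deterministic matrices that are constant on the blocks of some row and column partitions with at most $e^{h_2}$ cells each, with values in $n^{-1}\mathbb Z\cap[-M_{\max},M_{\max}]$. This family has rate $h_2$. It contains a matrix $F$ within $1/n$ of $Q'MQ$ in every entry, and
$$S(F)-\frac{h_2}\gamma\ge\frac{\|Q'MQ\|_F^2}{2mn}-\frac{k\lambda^2}{128}-o(1)\ge\frac{k\lambda^2}{128}-o(1).$$
In every case $c_1=c_0^2/64$ suffices. ∎

*Proof of Theorem I.1(a).* Apply Proposition II.1 to the pair $(k,\Sigma_k)$, with $\gamma$ given by (3). If $c$ is small enough, the hypothesis implies (H1) or (H2). ∎

*Proof of Theorem I.2(a).* Here $\gamma=d/2$ and $\sum_k\Sigma_k^2=M_{\max}=1$. For large $C$ we have $k_0:=\lfloor d/600\rfloor\ge1$. List the pair with $k=k_0$ and $\lambda^2=1/(2k_0)$, and the pairs with $k_0<k\le r$ and $\lambda^2=1/(4\sqrt{rk})$.

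If $\sum_{k\le k_0}\Sigma_k^2\ge1/2$, the first pair satisfies (H1), and the gain in Proposition II.1 is $c_1/2$. Otherwise, since $\sum_{k\le r}1/(4\sqrt{rk})\le1/2$, one of the other pairs has $\Sigma_k\ge\lambda$. For this pair $k\lambda^4=1/(16r)$, so (H2) holds for large $C$. The gain is
$$c_1\min\Big\{\frac14\sqrt{\frac kr},\ \frac d{32r}\Big\},$$
which is at least $c\,d/r$ because $d/600<k\le r$.

For the opposite inequality, divide the rows into $r$ sets of size at most $\lceil n/r\rceil$. Make each column constant on each set, with independent uniform signs. Each sign goes unobserved with probability at least $1-p\lceil n/r\rceil$. Hence $\mathcal R_n\ge1-d/r-o(1)$. ∎

## III. Proof of the lower bounds

We first reduce the failure of all estimators to an information inequality on a finite set. We then construct matrices that satisfy it. Mutual information is denoted by $\mathsf I$.

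### A. A criterion for failure

Fix finite sets $\mathcal X_1,\dots,\mathcal X_A,\mathcal Y$, positive weights $\pi_a$ summing to one, and functions $f_a:\mathcal X_a\times\mathcal Y\to\mathbb R$. They define a random matrix as follows.

Take disjoint *strips* of $m_a$ rows, where $m_a$ is the largest multiple of $|\mathcal X_a|$ not exceeding $\pi_am$. Label the rows of strip $a$ by elements of $\mathcal X_a$, uniformly at random subject to using every label equally often. In the same way label $n'$ columns by elements of $\mathcal Y$, where $n'$ is the largest multiple of $|\mathcal Y|$ not exceeding $n$. All these labelings are independent. A row of strip $a$ with label $x$ and a column with label $y$ receive the entry $f_a(x,y)$.

We allow each entry to be multiplied by a factor $1+O(1/n)$, and the $O(1)$ remaining rows and columns to be filled with bounded values. Call the result $M$.

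**Lemma III.1.** *Suppose that*
$$t\sum_a\pi_a\,\mathbb E[f_a(x_a,y)f_a(x_a',y')]\le\sum_a\pi_a\,\mathsf I(x_a;x_a')+\mathsf I(y;y')\tag{8}$$
*whenever $(x_a,x'_a)\in\mathcal X_a^2$ and $(y,y')\in\mathcal Y^2$ are independent random pairs with uniform marginals. Then*
$$\inf_{\widehat M}\mathbb E\|\widehat M-M\|_F^2\ge\mathbb E\|M\|_F^2-o(n^2)$$
*in the Gaussian model if $\sqrt\alpha\,p/\sigma^2<t$. The same holds in the model of Theorem I.2 if $M$ is a sign matrix and $d<t$.*

*Proof.* Let $M,M'$ be independent copies, and give the pairs in (8) the empirical joint laws of their labels. The labelings are i.i.d. uniform sequences conditioned on events of probability $n^{-O(1)}$. By the method of types [16, Ch. 11], there are $n^{O(1)}$ possible collections of joint laws, and each has probability at most
$$n^{O(1)}\exp\Big(-m\sum_a\pi_a\mathsf I(x_a;x_a')-n\,\mathsf I(y;y')\Big).$$
The quantity $t\langle M,M'\rangle/m$ equals $n$ times the left side of (8), up to $O(1)$. Since $m\ge n$, it follows that
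$$\mathbb E\,e^{t\langle M,M'\rangle/m}\le n^{O(1)} .\tag{9}$$

Let $\mathbb P_0$ be the law of the data when the observed entries are pure Gaussian noise or, in the second model, independent uniform signs. Let $L_M$ be the likelihood ratio of the data given $M$ with respect to $\mathbb P_0$, and let $L$ be its average over $M$. In the two models, $\mathbb E_0[L_ML_{M'}]$ equals respectively
$$\prod_{ij}\big(1-p+pe^{M_{ij}M'_{ij}/\tau^2}\big)\qquad\text{and}\qquad\prod_{ij}(1+pM_{ij}M'_{ij}).$$
Both are at most $\exp(t_n\langle M,M'\rangle/m+O(1))$, where $t_n=\sqrt{m/n}\,p/\sigma^2$ or $t_n=d$.

Now generate data from $M$, and let $M''$ be a sample from the posterior. The event $L\le1/n$ has probability $\mathbb E_0[L\mathbf 1_{L\le1/n}]\le1/n$. For each $\eta>0$, Bayes' formula and (9) give
$$\begin{aligned}\mathbb P\{\langle M,M''\rangle\ge\eta mn\}&\le\frac1n+n\,\mathbb E\Big[\mathbb E_0[L_ML_{M'}]\,\mathbf 1_{\langle M,M'\rangle\ge\eta mn}\Big]\\&\le\frac1n+n^{O(1)}e^{-(t-t_n)\eta n}\to0 .\end{aligned}$$
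The entries are bounded, so $\mathbb E\langle M,M''\rangle\le o(n^2)$. The posterior mean minimizes the squared error, and its error is $\mathbb E\|M\|_F^2-\mathbb E\langle M,M''\rangle$. ∎

### B. The hard matrices

Partition $[r]$ into sets $\Gamma_1,\dots,\Gamma_A$, and partition each $\Gamma_a$ into *groups*. Let $b(k)$ be the size of the group containing $k$. Take $\mathcal X_a=\{\pm1\}^{\Gamma_a}$. Let $\mathcal Y$ consist of the vectors in $\mathbb R^r$ with exactly one nonzero coordinate in each group $G$, equal to $\pm\sqrt{|G|}$. Define
$$f_a(x,y)=\pi_a^{-1/2}\sum_{k\in\Gamma_a}\Sigma_kx_ky_k .\tag{10}$$
Thus, within each strip, a column points to a few of the signs held by a row.

The uniform laws on $\mathcal X_a$ and $\mathcal Y$ have identity second moment matrices. Let the rows of $U$ be the row labels multiplied by $\sqrt{m/m_a}$, and let the rows of $V$ be the column labels multiplied by $\sqrt{n/n'}$, with zeros elsewhere. Then $U^TU=mI$ and $V^TV=nI$ exactly, and $M=U\Sigma V^T$ has the form required in Section III-A. It satisfies (1) for large $n$ provided that $\max|f_a|<M_{\max}$ for all $a$.

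**Lemma III.2.** *Let $y,y'$ each be uniform on $\mathcal Y$, with any joint law. If $|\Theta_{kl}|\sqrt{b(k)b(l)}\le1$ for all $k,l$, then*
$$\mathbb E[y^T\Theta y']\le\mathsf I(y;y')+\|\Theta\|_F^2 .$$

*Proof.* Let $y_G$ be the part of $y$ supported on the group $G$, and fix its value $\pm\sqrt{|G|}\,e_k$. For $y''$ uniform on $\mathcal Y$, the bound $\cosh z\le1+z^2$ on $[-1,1]$ gives
$$\log\mathbb E\,e^{y_G^T\Theta y''}=\sum_{G'}\log\Big(\frac1{|G'|}\sum_{l\in G'}\cosh\big(\sqrt{|G||G'|}\,\Theta_{kl}\big)\Big)\le|G|\sum_l\Theta_{kl}^2 .$$
Apply the inequality $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi$, with $\mu$ the law of $y'$ given $y_G$ and $\nu$ uniform. Averaging over $y_G$ yields
$$\mathbb E[y_G^T\Theta y']\le\mathsf I(y_G;y')+\sum_{k\in G}\sum_l\Theta_{kl}^2 .$$
Now sum over $G$. The $y_G$ are independent, so $\sum_G\mathsf I(y_G;y')\le\mathsf I(y;y')$. ∎

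**Corollary III.3.** *The functions (10) satisfy (8) if, for each $a$, there is $\lambda_a\ge\max_{k\in\Gamma_a}\Sigma_k$ with*
$$t\lambda_a^2\max_{k\in\Gamma_a}b(k)\le1,\qquad4t^2\lambda_a^4\le\pi_a .\tag{11}$$

*Proof.* Let $B_a=\mathbb E[x_ax_a'^T]$, whose entries lie in $[-1,1]$. Lemma II.2 is not needed here: we apply Lemma III.2 twice. First, with groups of size one and $\Theta=B_a/2$, it gives $\|B_a\|_F^2\le4\,\mathsf I(x_a;x_a')$.

Next let $\Theta=t\,\Sigma B\Sigma$, where $B$ is block diagonal with blocks $B_a$. The left side of (8) equals $\mathbb E[y^T\Theta y']$. The first condition in (11) allows us to apply Lemma III.2 to this $\Theta$. The second gives $\|\Theta\|_F^2\le\sum_a\pi_a\mathsf I(x_a;x'_a)$. ∎

*Proof of Theorem I.2(b).* Let $q=\lfloor(r/2)^{1/3}\rfloor$. Use the construction in rank $2q^3\le r$, with $q^2$ strips, each $\Gamma_a$ being a single group of size $2q$. Take $\pi_a=q^{-2}$ and $\Sigma_k^2=1/(2q^3)$. Then $f_a$ takes the values $\pm1$, and both conditions (11) hold with equality at $t=q^2$.

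Do not rescale the entries, and fill the remaining rows and columns by copying existing ones. This gives a sign matrix of rank at most $r$, to which Lemma III.1 applies. ∎

*Proof of Theorem I.1(b).* Let $\Lambda$ be the maximum in the statement, and put $t=1/(20\Lambda)$, so that $\sqrt\alpha\,p/\sigma^2<t$. For each scale $\lambda^2=2^{-j}\Sigma_1^2$, $j\ge0$, let $r_\lambda$ be the number of indices with $\lambda^2/2<\Sigma_k^2\le\lambda^2$. Put
$$b=\lfloor1/(t\lambda^2)\rfloor,\qquad\ell=\lceil t^{3/2}\lambda^2M_{\max}\rceil .$$
Since $t\lambda^2\le1/20$, we have $b\ell\ge t^{1/2}M_{\max}/2$.

Split the indices of this scale into $\lceil r_\lambda/(b\ell)\rceil$ sets $\Gamma_a$, each made of at most $\ell$ groups of size at most $b$. For these sets take $\lambda_a=\lambda$ and
$$\pi_a=4t^2\lambda^4+\lambda^2\ell\,|\Gamma_a|/M_{\max}^2 .$$
Then (11) holds. By Cauchy–Schwarz, $|f_a|\le\lambda\sqrt{\ell|\Gamma_a|/\pi_a}<M_{\max}$.

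It remains to check that the strips fit into the matrix. The weights at scale $\lambda$ sum to at most
$$4t^2\lambda^4\Big(1+\frac{r_\lambda}{b\ell}\Big)+\frac{\lambda^2\ell\,r_\lambda}{M_{\max}^2}\le4t^2\lambda^4+\frac{9t^{3/2}\lambda^4r_\lambda}{M_{\max}}+\frac{\lambda^2r_\lambda}{M_{\max}^2}.$$
Summing over the scales gives
$$\sum_a\pi_a\le\frac{16}3t^2\Sigma_1^4+\frac{36\,t^{3/2}\sum_k\Sigma_k^4}{M_{\max}}+\frac{2\|\Sigma\|_F^2}{M_{\max}^2}\le\frac1{75}+\frac{36}{20^{3/2}}+\frac12<1 .$$
Increase the weights until they sum to one. This preserves (11) and the bound on $|f_a|$. Corollary III.3 and Lemma III.1 complete the proof. ∎

### C. The role of the logarithm

*Proof of Proposition I.3.* Let $k\ge4$ be even. For $z\in\{\pm1\}^k$ write $z_S=\prod_{a\in S}z_a$. Following [14], [15], put
$$\phi(z)=\mathrm{Im}\prod_{a=1}^k\Big(1+\frac{\mathrm iz_a}{\sqrt k}\Big)=\sum_S\phi_Sz_S .$$
Then $|\phi_S|=k^{-|S|/2}$ for odd $|S|$, and $\phi_S=0$ otherwise. Also $|\phi|\le\sqrt e$ and $\sum_S|\phi_S|\le e^{\sqrt k}$.

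Draw $\lceil8k^2e^{2\sqrt k}\rceil$ independent sets $S$ with probabilities proportional to $|\phi_S|$. Let $\psi=\sum_S\psi_Sz_S$ be the average of the corresponding unbiased estimates $(\sum_{S'}|\phi_{S'}|)\,\mathrm{sign}(\phi_S)z_S$ of $\phi$. By Hoeffding's inequality and a union bound, the inequality $\max_z|\psi-\phi|\le1/(2\sqrt k)$ fails with probability at most $2(2/e)^k<1$. Fix an outcome for which it holds. Then $|\psi|\le2$.

In Section III-A take one strip, $\mathcal X_1=\mathcal Y=\{\pm1\}^k$, and $f(x,y)=\sum_S\psi_Sx_Sy_S$. The characters are orthonormal. Rescaling and padding with zeros as before, we get a matrix (1) with $M_{\max}=4$, where $\Sigma$ lists the nonzero $|\psi_S|$. It has
$$\Sigma_k\ge\frac1{2\sqrt k},\qquad r\ge k,\qquad\log r=O(\sqrt k).$$

We verify (8). For a pair $(x,x')$ with uniform marginals, let $\rho_S=\mathbb E\big[\mathbb E[x_S\mid x']^2\big]$. Pinsker's inequality gives $\rho_S\le2\,\mathsf I(x_S;x')\le2\,\mathsf I(x;x')$ for $S\ne\emptyset$.

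For odd $j<k$, the sets of size $j$ span $\mathbb F_2^k$. Choose a basis $S_1,\dots,S_k$ among them. The signs $x_{S_a}$ are independent, so $\sum_a\rho_{S_a}\le2\,\mathsf I(x;x')$. Averaging this over all coordinate permutations of the basis shows that the mean of $\rho_S$ over $|S|=j$ is at most $2\,\mathsf I(x;x')/k$. By Parseval's identity, $\sum\phi_S^2\le e$ and $\sum(\psi_S-\phi_S)^2\le1/(4k)$. Hence
$$\sum_S\psi_S^2\rho_S\le2\sum_S\phi_S^2\rho_S+2\sum_S(\psi_S-\phi_S)^2\rho_S\le\frac{4e+1}k\,\mathsf I(x;x')\le\frac{12}k\,\mathsf I(x;x').$$
Also $\rho_S=\sum_{S'}\mathbb E[x_Sx'_{S'}]^2$. Using the same bound for the pair $(y',y)$, we obtain
$$\begin{aligned}\mathbb E[f(x,y)f(x',y')]&=\sum_{S,S'}\psi_S\psi_{S'}\,\mathbb E[x_Sx'_{S'}]\,\mathbb E[y_Sy'_{S'}]\\&\le\frac12\sum_{S,S'}\Big(\psi_S^2\,\mathbb E[x_Sx'_{S'}]^2+\psi_{S'}^2\,\mathbb E[y_Sy'_{S'}]^2\Big)\le\frac6k\big(\mathsf I(x;x')+\mathsf I(y;y')\big).\end{aligned}$$
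So (8) holds with $t=k/6$, and $\mathcal R_n\to1$ for Gaussian noise with $\sigma^2/p=7\sqrt\alpha/k$.

On the other hand, $k\Sigma_k^4/M_{\max}\ge1/(64k)$. Suppose that $\log 2r$ could be replaced by a function that is $o(\log r)$, and hence $o(\sqrt k)$ here. Then for large $k$, Theorem I.1(a) would give $\limsup\mathcal R_n<1$ at this same noise level, a contradiction. ∎
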